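# Efficient Operator Fitting Characterises the Ornstein–Uhlenbeck Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator fitting estimates the parameters of a stochastic differential equation from the matrices that extended dynamic mode decomposition builds with a finite dictionary. We ask for which equations this reduction of the data can be made without loss of asymptotic efficiency. For smooth, elliptic, ergodic diffusions of unknown speed, we prove that it is possible only for the Ornstein–Uhlenbeck process, up to a change of coordinates. The result holds in every dimension, without reversibility, and however the matrices are subsequently used. It also covers martingale estimating functions with a finite base. For scalar equations, we show that even a dictionary tailored to the true parameter fails at all but countably many speeds.

## 1. Introduction

Maximum likelihood is the benchmark for estimating the parameters of a discretely observed stochastic differential equation (SDE). However, the transition density is rarely explicit, and each evaluation of the likelihood usually requires a pass through the data. It is therefore attractive to replace the sample by a few averages.

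Extended dynamic mode decomposition (EDMD) [2] averages products of finitely many functions, called a dictionary, over consecutive observations. Riseth and Taylor-King [1] proposed estimating the parameters by fitting the resulting matrix to a projected Koopman operator. On an Ornstein–Uhlenbeck (OU) benchmark they reported accuracy comparable to maximum likelihood with three functions. This raises a question: **for which SDEs does some finite dictionary retain all the information about the parameters?**

The closest results concern martingale estimating functions, which also use finitely many test functions [3, 4]. These can be made efficient in the limit of a vanishing time step [5, 6]. At a fixed time step, efficiency can be approached by letting the number of functions grow [7], or attained with a continuum of moment conditions [8]. Under continuous observation, every drift that is linear in the parameters has finitely many sufficient statistics [9]. We know of no earlier classification at a fixed time step with a finite dictionary.

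We show that the benchmark of [1] is the only example. If the speed of an ergodic diffusion is unknown, and estimators based on one finite dictionary are efficient at every speed, then the diffusion is an OU process in suitable coordinates. For reversible diffusions any interval of speeds suffices. Behind this is a characterisation of independent interest: the OU process is the only ergodic elliptic diffusion whose transition laws all lie in one finite-dimensional exponential family.

The passage from statistics to exponential families adapts the rank argument of the Pitman–Koopman–Darmois theorem [10]. The main work is to find the diffusions that produce such a family. For a single initial law and time-dependent drift there are many [11, 12]. Heat kernel rigidity theorems such as [13] prescribe the kernel, whereas we prescribe neither the dictionary nor its size. The quadratic potential that appears midway through our proof is familiar from finite-dimensional filtering [14].

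Section 2 develops the theory, which culminates in Theorem 2.12 and Corollary 2.13. Section 3 gives examples, and Section 4 treats dictionaries that depend on the parameter. Section 5 lists what remains open.

## 2. Dictionaries and likelihoods of SDEs

### 2.1. The transition density

**Assumption 2.1.** The state space $\mathcal M$ is a connected smooth $n$-manifold without boundary, for example an open interval. The diffusion $X$ has smooth coefficients and a positive definite diffusion matrix. It does not explode, and it has an invariant probability measure.

The inverse of the diffusion matrix is a Riemannian metric, which need not be complete. In this metric the generator is $\mathcal L=\frac12\Delta+Z\cdot\nabla$. Let $d$ be the distance, and let $p_t(x,y)$ and $\rho$ be the transition and invariant densities with respect to volume. We use three standard facts.

**(P1)** Both densities are smooth and positive. As $t\to\infty$, $p_t(x,y)\to\rho(y)$, by Doob's theorem and interior parabolic estimates. The time reversal satisfies Assumption 2.1, with drift $\nabla\log\rho-Z$ and density $p^*_t(y,x)=p_t(x,y)\rho(x)/\rho(y)$.

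**(P2)** On a sufficiently small convex neighbourhood $\Omega$ of any point,

$$\log p_t(x,y)\sim-\frac{d(x,y)^2}{2t}-\frac n2\log(2\pi t)+\sum_{k\ge0}t^kc_k(x,y),\qquad t\downarrow0. \tag{2.1}$$

The expansion is uniform on $\Omega\times\Omega$ and may be differentiated termwise. The $c_k$ are smooth and depend only on $\mathcal L|_\Omega$. Moreover $c_0=\frac12\log V+\int_x^yZ$, where the integral is along the geodesic and

$$V(x,y)=\frac{\det(-\partial_x\partial_y\,d^2/2)}{\mathrm{vol}(x)\,\mathrm{vol}(y)}$$

is the reciprocal Jacobian of $\exp_x$. Here $\mathrm{vol}$ is the coordinate density of volume. See [15, 16]. No global condition is needed, because changing $\mathcal L$ outside a ball changes $p_t$ near its centre by $O(e^{-c/t})$; see [17].

**(P3)** If $X$ is reversible, then $p_t$ is analytic in $t$, by the spectral theorem. If the coefficients are analytic, then $p_t$ is analytic in $x$ [18].

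**Definition 2.2.** We call $X$ a *transformed OU process* if there is a diffeomorphism $F$ of $\mathcal M$ onto an open subset of $\mathbb R^n$ such that

$$\mathrm dF(X_t)=(BF(X_t)+b)\,\mathrm dt+\mathrm dW_t$$

for a constant matrix $B$ and vector $b$.

### 2.2. Estimators based on a dictionary

Consider a smooth parametric family $\mathcal L(\theta)$ and a stationary sample $x_0,\dots,x_T$. We take the time step as the unit of time. The speed is unknown in the sense that the family contains a smooth curve with $\mathcal L(\theta(t))=t\mathcal L$. Both models in [1] have this property. At speed $t$ the data have transition density $p_t$, and the score along the curve is

$$s_t(x,y)=\partial_t\log p_t(x,y).$$

An estimator is *efficient* at $\theta$ if the Fisher information $I(\theta)$ is finite and invertible, and

$$\sqrt T(\hat\theta_T-\theta)=I(\theta)^{-1}T^{-1/2}\sum_{j=1}^{T}\nabla_\theta\log p(x_{j-1},x_j;\theta)+o_P(1). \tag{2.2}$$

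This is the usual characterisation of regular estimators that attain the information bound [19, Ch. 8].

**Definition 2.3.** Let $\boldsymbol\psi=(\psi_1,\dots,\psi_N)$ be a dictionary of $C^1$ functions. A kernel is *of type $\boldsymbol\psi$* if it has the form

$$\sum_{i=1}^Na_i(x)\psi_i(y)+f(x)+g(y),\qquad a_i,f,g\in C^1.$$

An estimator is *based on $\boldsymbol\psi$* at $\theta$ if, under $\theta$,

$$\hat\theta_T=\Phi_T\Big(\sum_{j=1}^Th(x_{j-1},x_j)\Big)+o_P(T^{-1/2}),$$

where $h$ is a finite vector of kernels of type $\boldsymbol\psi$ and the $\Phi_T$ are Borel maps. Both $h$ and $\Phi_T$ may depend on $\theta$.

Suppose that the dictionary is smooth and fixed, and that $\mathcal L(\theta)$ ranges in a finite-dimensional space of operators. Then the definition covers the algorithm of [1] and all its variations, as well as any reweighting or bias correction computed from the same matrices. It also covers asymptotically linear estimators obtained from martingale estimating functions with base $\boldsymbol\psi$ and arbitrary $C^1$ weights.

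**Proposition 2.4.** *If an estimator is efficient and based on $\boldsymbol\psi$ at speed $t$, then $s_t$ is of type $\boldsymbol\psi$.*

*Proof.* Write $s=s_t$ and $\Lambda_T=T^{-1/2}\sum s(x_{j-1},x_j)$. By (2.2), $\Lambda_T$ differs by $o_P(1)$ from a function of $\sum h(x_{j-1},x_j)$.

For $x,y,z\in\mathcal M$ and a tangent vector $v$ at $y$, put

$$J=\partial_v[h(x,y)+h(y,z)],\qquad J'=\partial_v[s(x,y)+s(y,z)].$$

Suppose that $J'=a\cdot J$ identically for a constant vector $a$. Then the $y$-derivative of $(s-a\cdot h)(x,y)$ does not depend on $x$. Hence $s-a\cdot h=f(x)+g(y)$, as required.

Otherwise the vectors $(J,J')$ span $\mathcal J\times\mathbb R$, where $\mathcal J$ is the span of the $J$. Choose triples $(x,y,z)$ that yield a basis, and concatenate them into a block of $b$ transitions. With the endpoints of a block fixed, the block sums $(\sum h,\sum s)$ take values in a translate of $\mathcal J\times\mathbb R$. Near the chosen block this map is a submersion, so the preimage of a Borel graph is null there. Blocks have a positive density. Thus $\sum s$ is not almost surely a function of $\sum h$ and the endpoints.

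Take $T=Kb$, and let $\mathcal F$ be generated by the endpoints and the sums of $h$ of all $K$ blocks. Given $\mathcal F$, the blocks are independent. Let $\xi_i$ be the difference of two conditionally independent copies of the $i$th block sum of $s$. For large fixed $R$, the bounded variables $w_i=\mathbb E[\xi_i^2\mathbf 1_{|\xi_i|\le R}\mid\mathcal F]$ have a common positive mean, independent of $K$. For $T\ge R^2$,

$$\big|\mathbb E[e^{\mathrm i\Lambda_T}\mid\mathcal F]\big|^2=\prod_{i=1}^K\mathbb E[\cos(\xi_i/\sqrt T)\mid\mathcal F]\le\exp\Big(-\frac1{4Kb}\sum_{i=1}^Kw_i\Big).$$

The right side does not tend to one in probability. The left side does, because $\Lambda_T$ is $\mathcal F$-measurable up to $o_P(1)$. This is a contradiction. ∎

### 2.3. Consequences for the short-time expansion

A kernel has *finite rank* if it is a finite sum of products $f(x)g(y)$. For a smooth kernel the factors can be taken smooth. We shall reduce the problem to the following hypothesis.

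**(H)** The constants and the functions $\log p_t(\cdot,y)$, for $t>0$ and $y\in\mathcal M$, span a finite-dimensional space $E$.

A finite-dimensional function space is closed under pointwise limits, and hence under differentiation in a parameter. Under (H), each coefficient in (2.1) therefore lies in $E|_\Omega$ as a function of $x$. In particular it has finite rank.

**Lemma 2.5.** *Under (H), the metric is flat.*

*Proof.* The kernel $\phi=\log V=c_0(x,y)+c_0(y,x)$ has finite rank. So does $e^\phi=V$, because $d^2$ does.

The functions $\partial_{x_i}\phi(x,\cdot)$ span a finite-dimensional space, which contains all higher $x$-derivatives of $\phi$. Choose a basis $b_1,\dots,b_r$ from among them, and let $b_a=\partial_{x_i}\phi(\bar x,\cdot)$. At $x=\bar x$,

$$e^{-\phi}\partial_{x_i}^ke^\phi=b_a^k+(\text{a polynomial in }b_1,\dots,b_r\text{ of degree}<k).$$

As $k$ varies these functions are linearly dependent, since $e^\phi$ has finite rank. So some power of each $b_a$ equals a polynomial of lower total degree, and the $b_a$ generate a finite-dimensional algebra. Each $b_a$ then satisfies a polynomial equation and is constant. Thus $\phi=f(x)+g(y)$. Since $\phi$ is symmetric and vanishes on the diagonal, $V\equiv1$.

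We finish with a classical argument on harmonic manifolds [20, Ch. 6]. The quadratic Taylor term of $V$ gives $\mathrm{Ric}=0$. The shape operator $H$ of a geodesic sphere of radius $r$ satisfies

$$\operatorname{tr}H=(n-1)/r,\qquad H'+H^2+R(\cdot,\partial_r)\partial_r=0.$$

Taking traces gives $\operatorname{tr}(H-r^{-1}\mathrm{Id})^2=0$. Hence $H=r^{-1}\mathrm{Id}$ and $R=0$. ∎

We may now take $\Omega$ to be a ball in $\mathbb R^n$, relatively compact in a flat chart. Put

$$\alpha=\nabla_x\log p_t+Z(x),\qquad \beta=\nabla_y\log p_t-Z(y),\qquad U=|Z|^2+\operatorname{div}Z.$$

The backward and forward Kolmogorov equations become

$$2s=\operatorname{div}_x\alpha+|\alpha|^2-U(x), \tag{2.3}$$

$$2s=\operatorname{div}_y\beta+|\beta|^2-U(y). \tag{2.4}$$

With superscripts denoting components, we also have $\partial_t\alpha=\nabla_xs$ and $\partial_{y_j}\alpha=\nabla_x\beta^j$.

For the rest of this subsection, $s$, $\alpha$ and $\beta$ denote the formal series in $t$ given by (2.1). Write $\alpha=(y-x)/t+\sum_{k\ge0}t^k\alpha_k$ and $\beta=(x-y)/t+\sum_{k\ge0}t^k\beta_k$. Then (2.3) gives $(x-y)\cdot\alpha_0=0$ and, for $k\geq1$,

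$$2kc_k+2(x-y)\cdot\alpha_k=\operatorname{div}_x\alpha_{k-1}+\sum_{\substack{i+j=k-1\\ i,j\ge0}}\alpha_i\cdot\alpha_j-\delta_{k1}U(x). \tag{2.5}$$

The same relations hold with $x,y$ exchanged and $\beta$ in place of $\alpha$. Differentiating $(x-y)\cdot\alpha_0=0$ in $y_j$ gives

$$\alpha_0^j=(x-y)\cdot\nabla_x\beta_0^j. \tag{2.6}$$

Fix $\bar x\in\Omega$. Set $\tilde c_0=c_0-c_0(\bar x,\cdot)$, and $\tilde c_k=c_k$ for $k\ge1$.

**Lemma 2.6.** *If the metric is flat and every $c_k$ has finite rank, then all $\tilde c_k$ and $\alpha_k$ are rational in $y$. The symmetric statement holds in $x$; in particular, all $\beta_k$ are rational in $x$.*

*Proof.* Quotients of smooth functions on $\Omega$ by nonzero polynomials form a vector space over the field $\mathbb R(y)$. This space contains $C^\infty(\Omega)$, since polynomials have nowhere dense zero sets. Let $\lambda$ be any $\mathbb R(y)$-linear functional on it with $\lambda(1)=0$. Apply $\lambda$ to the $y$-factors of finite-rank kernels. This operation commutes with $\nabla_x$ and with multiplication by $x-y$.

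Assume the claim for indices below $k$. By (2.5), or by $(x-y)\cdot\alpha_0=0$ when $k=0$, the kernel $h=\lambda\tilde c_k$ satisfies

$$kh+(x-y)\cdot\nabla_xh=0. \tag{2.7}$$

For generic $y\in\Omega$, the function $h(\cdot,y)$ is thus homogeneous of degree $-k$ about $y$, and smooth at $y$. It vanishes if $k\ge1$. If $k=0$, it is constant and vanishes at $\bar x$. Since $\lambda$ was arbitrary, $\tilde c_k$ is rational in $y$. ∎

Assume (H) again. Let $G\subset E|_\Omega$ be the span of the affine functions and all the $\beta_k^j(\cdot,y)$, $y\in\Omega$. It is a finite-dimensional space of rational functions of $x$. By (2.4), the coefficients of $s$ lie in $G^2$, the span of products of two elements of $G$. By $\partial_t\alpha=\nabla_xs$, (2.6) and (2.3), the $\alpha_k$ and $U$ are also rational in $x$.

We aim to show that $G$ consists of affine functions. For a nonzero rational function $f$ and $z\in\mathbb R^n$, define $\nu_z(f)$ by

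$$f(z+\varepsilon\omega)=\varepsilon^{-\nu_z(f)}\big(f^\circ(\omega)+O(\varepsilon)\big),\qquad f^\circ\not\equiv0.$$

Let $\nu_\infty(f)$ be the degree of the numerator minus that of the denominator.

**Lemma 2.7.** *Every nonzero $f\in G$ satisfies $\nu_\infty(f)\le1$, and $\nu_z(f)\le0$ for all $z\in\mathbb R^n$.*

*Proof.* Let $(\nu,\eta)$ be $(\nu_z,1)$ or $(\nu_\infty,-1)$. For a vector of series, let $\nu$ be the maximum over components and coefficients. Let ${}^\circ$ denote the homogeneous part attaining this maximum. We use two rules. First, $\nu(\nabla f)\le\nu(f)+\eta$, with equality if $\nu(f)\ne0$, by Euler's identity. Second, $(|v|^2)^\circ=|v^\circ|^2\ne0$, because the coefficients are real.

Let $m=\max_G\nu$. Suppose that $m\ge1$ in the first case, or $m\ge2$ in the second. Fix $y$ with $\nu(\beta)=m$. By (2.4), $\nu(s)=2m$, and so

$$\nu(\partial_t\alpha)=\nu(\nabla_xs)=m':=2m+\eta\ge3.$$

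By (2.6), $\nu(\alpha_0)$ is at most $m+1$ in the first case and at most $m$ in the second. In both cases it is less than $m'$, as is $\nu(y-x)$. Hence $\nu(\alpha)=m'$, and $\alpha^\circ$ contains only positive powers of $t$.

Now take the homogeneous part of order $2m'$ in (2.3). Neither $s$ nor $\operatorname{div}_x\alpha$ contributes. So $|\alpha^\circ|^2$ equals a homogeneous part of $U$, which does not depend on $t$. This is a contradiction. ∎

Next we consider complex poles. The dot product is extended bilinearly to $\mathbb C^n$.

**Lemma 2.8.** *If an element of $G$ has a pole along a complex hyperplane $\ell(x)=\zeta\cdot x+\zeta_0=0$, then $\zeta\cdot\zeta=0$.*

*Proof.* Let $m\ge1$ be the largest pole order along the hyperplane among the coefficients of $s$ and $\beta$, over all $y$. It is finite because $G^2$ is finite-dimensional. By $\partial_t\alpha=\nabla_xs$ and (2.6), $\alpha$ has pole order at most $m+1$.

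Let $(\delta,w)$ be one of the pairs $(\partial_t,s)$ and $(\partial_{y_j},\beta^j)$, chosen so that $w$ attains order $m$. It does so on an open set of $y$. We have $\delta\alpha=\nabla_xw$, and applying $\delta$ to (2.3) gives

$$2\partial_tw=\Delta_xw+2\alpha\cdot\nabla_xw.$$

Let $w^\circ$ and $\alpha^\circ$ be the restrictions of $\ell^mw$ and $\ell^{m+1}\alpha$ to the hyperplane. The terms of order $2m+2$ give $(\zeta\cdot\alpha^\circ)w^\circ=0$, so $\zeta\cdot\alpha^\circ=0$ on that open set. Applying $\delta$ once more gives $0=\zeta\cdot\delta\alpha^\circ=-m(\zeta\cdot\zeta)w^\circ$. ∎

The hyperplanes left over by Lemma 2.8 contain real points, where Lemma 2.7 applies. This is the idea of the next proof.

**Proposition 2.9.** *Under (H), every $\alpha_k$ is affine in $x$, and $U$ is a polynomial of degree at most two.*

*Proof.* We first show that every $\alpha_k$ is polynomial in $y$. Suppose that $k$ is the least index for which this fails. The $y$-derivatives of $\tilde c_k$ lie in $G$, so

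$$\tilde c_k(x,y)=\tilde c_k(x,\bar y)+\sum_a\varphi_a(x)\chi_a(y),$$

where $\bar y\in\Omega$ is fixed and the $\varphi_a$ form a basis of $G$. The $\chi_a$ are rational and not all polynomial. Let $D=\{q=0\}\subset\mathbb C^n$, with $q$ irreducible, be a component of their poles, and let $r$ be the highest order along it. For generic $y\in D$,

$$h=\sum_a(q^r\chi_a)(y)\,\varphi_a$$

is a nonzero element of $G\otimes\mathbb C$. By the minimality of $k$, the expression $k\tilde c_k+(x-y)\cdot\nabla_x\tilde c_k$ is polynomial in $y$. Therefore $h$ satisfies (2.7). It is nonconstant, by (2.7) if $k\ge1$, and because $h(\bar x)=0$ if $k=0$.

Write $h=P/Q$ in lowest terms. Then $P$, $Q$ and the irreducible factors of $Q$ are homogeneous about $y$. Also $\deg P\le\deg Q$, so $Q$ is nonconstant.

For a nonzero polynomial $f$, the points about which it is homogeneous form the affine subspace

$$\Sigma(f)=\{z\in\mathbb C^n:(x-z)\cdot\nabla f\equiv(\deg f)f\}.$$

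The polynomial vanishes to order $\deg f$ at each of them. Only finitely many irreducible polynomials $q_i$, up to scalars, divide denominators in $G\otimes\mathbb C$. We may therefore choose $y$ outside every $\Sigma(q_i)$ that does not contain $D$. Each factor $q_i$ of $Q$ then satisfies $D\subset\Sigma(q_i)\subset\{q_i=0\}$, and irreducibility forces equality. Thus $D$ is a hyperplane $\ell=\zeta\cdot x+\zeta_0=0$, and we may take $Q=\ell^e$.

By Lemma 2.8, $\zeta\cdot\zeta=0$. The real and imaginary parts of $\zeta$ are then independent, so $D\cap\mathbb R^n$ is an affine subspace of dimension $n-2$. Choose $y$ also outside its complex affine hull. At each $z\in D\cap\mathbb R^n$, Lemma 2.7 shows that $P$ vanishes to order at least $e\ge\deg P$. Hence $\deg P=e$ and $z\in\Sigma(P)$. Since also $y\in\Sigma(P)$, we get $D\subset\Sigma(P)$. So $\ell$ divides $P$, a contradiction.

Now suppose that some $\beta_k$ is not polynomial in $x$. The construction of $h$, with $x$ and $y$ exchanged, gives a nonconstant function that is homogeneous of degree at most zero about some point. It lies in the complex span of $1$ and the $\alpha_i^j(x,\cdot)$. These have just been shown to be polynomials, so this is impossible.

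Thus $G$ consists of polynomials, which are affine by Lemma 2.7. The coefficients of $s$ are then quadratic in $x$. The $\alpha_k$ are affine by $\partial_t\alpha=\nabla_xs$ and (2.6), and (2.3) gives the claim for $U$. ∎

### 2.4. From the expansion to the process

The expansion does not see exponentially small terms, and these matter (Section 3.3). We remove them by using (H) again.

**Lemma 2.10.** *Let $w$ be a $C^1$ curve in a finite-dimensional Euclidean space, with $|w'(t)|\le C|w(t)|/t$ on $(0,t_1]$. If $w(t)=O(t^k)$ for every $k$, then $w=0$.*

*Proof.* Gronwall's inequality gives $|w(t)|\le(t/r)^C|w(r)|$ for $r<t$. Let $r\downarrow0$. ∎

**Proposition 2.11.** *Under (H), $X$ is a transformed OU process.*

*Proof.* Here $\alpha$ denotes the actual function. Fix $y\in\Omega$ and put $w(t)=\nabla_x^2\alpha(t,\cdot,y)$. By (H), $w$ takes values in a finite-dimensional space of smooth tensor fields on $\overline\Omega$. On this space the $C^2$ and $L^2$ norms are equivalent. By Proposition 2.9, $w=O(t^k)$ for all $k$, and

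$$2w'=\nabla_x^3\big(\operatorname{div}_x\alpha+|\alpha|^2\big).$$

Each term on the right is a derivative of $w$ of order at most two, multiplied by a constant or by a component of $\alpha$ or $\nabla_x\alpha$. These factors are $O(1/t)$ on bounded time intervals. Lemma 2.10 gives $w=0$ for all $t>0$.

As $t\to\infty$, $\log p_t(\cdot,y)$ converges in $E$ to a constant, so $\alpha\to Z$. Hence $Z(x)=Bx+b$ on $\Omega$.

Let $p^0_t$ be the Gaussian transition density on $\mathbb R^n$ with this drift, and let $\alpha^0$ be the corresponding field. After shrinking $\Omega$, the two densities have the same expansion (2.1). The difference $w=\log p_t(\cdot,y)-\log p_t^0(\cdot,y)$ lies in a finite-dimensional space and satisfies

$$2w'=\Delta w+(\alpha+\alpha^0)\cdot\nabla w.$$

Lemma 2.10 now gives

$$p_t=p_t^0\quad\text{on }\Omega\times\Omega,\qquad t>0. \tag{2.8}$$

This argument applies near every point. The flat charts therefore make $\mathcal M$ an analytic manifold on which $\mathcal L$ has analytic coefficients. By (P3), the elements of $E$ are analytic.

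For fixed $y\in\Omega$, the components of $\nabla_y\log p_1(\cdot,y)$ lie in $E$. By (2.8), they form an invertible affine function of $x\in\Omega$. So the coordinates of $\Omega$ extend to an analytic map $F:\mathcal M\to\mathbb R^n$. The identities $\nabla F_i\cdot\nabla F_j=\delta_{ij}$ and $\mathcal LF=BF+b$ extend from $\Omega$ to $\mathcal M$. Thus $F$ is a local isometry and, by Itô's formula, $F(X)$ solves the linear SDE.

Finally, suppose that $F(x')=F(x)$ with $x'\neq x$. Let $O$ be a small ball about $F(x)$. By (2.8) in the chart $F$ near $x$, the component of $F^{-1}(O)$ containing $x$ already has mass $\int_Op^0_1(F(x),z)\,\mathrm dz$ under $p_1(x,\cdot)$. This is the mass of all of $F^{-1}(O)$, which contradicts positivity near $x'$. So $F$ is injective. ∎

### 2.5. Main result

**Theorem 2.12.** *Under Assumption 2.1, the following are equivalent.*

1. *There is a finite dictionary $\boldsymbol\psi$ such that $s_t$ is of type $\boldsymbol\psi$ for all $t>0$.*
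2. *The functions $\log p_t(x,\cdot)$, for $t>0$ and $x\in\mathcal M$, span a finite-dimensional space. That is, the transition laws lie in one finite-dimensional exponential family.*
3. *$X$ is a transformed OU process.*

*If $X$ is reversible, it suffices in statement 1 that $t$ range over a set with an accumulation point in $(0,\infty)$.*

*Proof.* Assume statement 1. Let $\Psi=\operatorname{span}(1,\psi_1,\dots,\psi_N)$ and $u_t(x,y)=\log(p_t(x,y)/\rho(y))$. Then

$$s_t(x,\cdot)-s_t(x',\cdot)\in\Psi\qquad\text{for all }x,x'. \tag{2.9}$$

Membership of $\Psi$ is determined by linear relations among finitely many point values. In the reversible case, (P3) therefore extends (2.9) from a set with an accumulation point to all $t>0$.

Since $u_t\to0$ as $t\to\infty$, integrating (2.9) shows that $u_t(x,\cdot)-u_t(x',\cdot)\in\Psi$. So all $x$-derivatives of $u_t$ lie in $\Psi$. The backward equation

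$$s_t=\mathcal L_xu_t+\tfrac12|\nabla_xu_t|^2$$

places $s_t(x,\cdot)$ in the span $\Psi^2$ of pairwise products. Integrating again gives $u_t(x,\cdot)\in\Psi^2$, which proves statement 2.

If statement 2 holds, then by (P1) the time reversal satisfies (H). By Proposition 2.11 it is a transformed OU process. In its linear coordinates $\rho$ is Gaussian and $\nabla\log\rho-Z$ is affine. Hence $Z$ is affine, which is statement 3.

If statement 3 holds, then $\log p_t$ is a quadratic polynomial in $(F(x),F(y))$. Statement 1 follows with $\boldsymbol\psi=F$. ∎

Together with Proposition 2.4, this answers the question.

**Corollary 2.13.** *Suppose that $X$ is not a transformed OU process, and let $\boldsymbol\psi$ be any finite dictionary. Then no estimator is both based on $\boldsymbol\psi$ and efficient at every speed. If $X$ is reversible, the speeds at which such an estimator exists have no accumulation point in $(0,\infty)$.*

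**Remark 1.** The eigenfunctions of $t\mathcal L$ do not depend on $t$. The corollary therefore applies to dictionaries of exact Koopman eigenfunctions, and to the optimal estimating functions of [4].

## 3. Examples

### 3.1. The Ornstein–Uhlenbeck process

Consider a family of OU processes in fixed coordinates $F$, and take $\boldsymbol\psi=(1,F)$. The log-likelihood depends on the data only through the EDMD cross matrix and the Gram matrices of inputs and outputs. Maximum likelihood is then itself based on $\boldsymbol\psi$, so the exception in Corollary 2.13 does occur.

For $\mathrm dX=\theta_1(\theta_2-X)\,\mathrm dt+\theta_3\,\mathrm dW$, the coefficient of $xy$ in $\log p_t$ is $\theta_1/(\theta_3^2\sinh\theta_1t)$. Its derivative in $t$ never vanishes. By Proposition 2.4, efficiency requires the identity function to lie in $\operatorname{span}(1,\boldsymbol\psi)$. In particular, no fixed set of Gaussian radial basis functions is efficient at any speed.

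### 3.2. Bounded mean reversion

The second model of [1] is

$$\mathrm dX=-2\theta_1X\,\mathrm dt+\sqrt{2\theta_2(1-X^2)}\,\mathrm dW$$

on $(-1,1)$. It satisfies Assumption 2.1 when $\theta_1\ge\theta_2>0$, and it is reversible. The interval has finite length in the diffusion metric, so this is not a transformed OU process. At $\theta=(1,1)$, every Legendre dictionary spans an invariant subspace and gives an exact matrix representation of the Koopman operator there. Nevertheless, none supports an estimator that is efficient throughout a neighbourhood of speeds.

### 3.3. Two borderline cases

For $\mathrm dX=\tanh X\,\mathrm dt+\mathrm dW$, the transition density is the Brownian one multiplied by $e^{-t/2}\cosh y/\cosh x$ [14]. Statements 1 and 2 of Theorem 2.12 hold, but statement 3 fails. The invariant probability measure therefore cannot be dropped from Assumption 2.1.

For $\mathrm dX=(1/X-X)\,\mathrm dt+\mathrm dW$ on $(0,\infty)$, Assumption 2.1 holds and $U=x^2-3$. By (2.5), every coefficient in the expansion of $s_t$ is a quadratic polynomial. Yet the process is not a transformed OU process. The obstruction to efficiency is here invisible at every order of the short-time expansion at interior points.

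## 4. Variations of the estimator

### 4.1. Dictionaries adapted to the parameter

One might use a pilot estimate to choose the dictionary. We now allow the dictionary to depend on the true speed, in the scalar setting of [1]. A kernel of type $\boldsymbol\psi$ has rank at most $N+2$, so the question becomes whether $s_t$ has finite rank.

**Theorem 4.1.** *Let $\mathcal M$ be an interval, let Assumption 2.1 hold, and suppose that $X$ is not a transformed OU process. For each $r$, the speeds at which $s_t$ has rank at most $r$ have no accumulation point in $(0,\infty)$. Consequently, outside a countable set of speeds, no estimator based on any finite dictionary is efficient.*

*Proof.* Suppose otherwise, and use the arclength coordinate. The process is reversible, so by (P3) all minors $\det(s_t(x_i,y_j))$ of size $r+1$ vanish for every $t$. The formal series $s$ therefore has rank at most $r$ over the field $\mathbb R((t))$ of Laurent series. Inverting a maximal nonzero minor gives

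$$s(x,y)=\sum_{i,j}s(x,y_j)\,C_{ji}(t)\,s(x_i,y),\qquad C_{ji}\in\mathbb R((t)).$$

Hence each $c_k$ with $k\ge1$ has finite rank. So does $c_0=\int_x^yZ$, and $\alpha_0=0$. By Lemma 2.6, each $c_k$ with $k\geq 1$ is a finite sum of products of rational functions. Thus $U(x)=-2c_1(x,x)$ is rational on $\Omega$. The recursion (2.5) and the vanishing of the minors hold coefficientwise as identities of rational functions.

*Step 1: $U$ has no complex pole.* Suppose it has one. Translate both variables so that $U=ax^{-m}(1+O(x))$ with $a\ne0$. By (2.5), $\alpha_1=\partial_xc_1$ has a pole of order $m$, so $m\ge2$. Induction in (2.5) gives, as $x\to0$,

$$\alpha_k=x^{-m(k+1)/2}\big(\gamma_ky^{-k}+o(1)\big),$$

where $\gamma_0=0$ and

$$2\gamma_k=a\delta_{k1}+k\gamma_{k-1}\mathbf 1_{m=2}-\sum_{i+j=k-1}\gamma_i\gamma_j.$$

We have $\gamma_1\ne0$. If $\gamma_K$ were the last nonzero term, then $2\gamma_{2K+1}=-\gamma_K^2\ne0$. So infinitely many terms are nonzero.

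Differentiating a minor once in each $x_i$ shows that $\partial_xs$ has rank at most $r$. The same holds for the coefficientwise limit

$$\lim_{\varepsilon\downarrow0}\varepsilon^m(\partial_xs)(\varepsilon^{m/2}t,\varepsilon x,y)=-\frac y{t^2}+\sum_{k\ge1}k\gamma_kt^{k-1}x^{-m(k+1)/2}y^{-k}.$$

By the Cauchy–Binet formula, the lowest term in $t$ of a minor of any size is a nonzero multiple of a product of two generalised Vandermonde determinants. This is a contradiction.

*Step 2: $\deg U\le2$.* Suppose that $U$ has leading term $ax^m$ with $m\ge3$, and put $\kappa=(m-2)/2$. The equation $kc+(x-y)\partial_xc=f$ has the unique smooth solution

$$c(x,y)=\int_0^1\sigma^{k-1}f(y+\sigma(x-y),y)\,\mathrm d\sigma.$$

By induction, $c_k$ is a polynomial of degree at most $2+(k+1)\kappa$ for $k\ge1$. Let $\hat c_k$ be its part of that degree, to which the term $\partial_x\alpha_{k-1}$ in (2.5) does not contribute. Then $S=-(x-y)^2/(2t)+\sum_{k\ge1}t^k\hat c_k$ is the unique series of this form that solves

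$$2S_t=S_x^2-ax^m.$$

Since $S_t=\lim_{\lambda\to\infty}\lambda^{-m}s(\lambda^{-\kappa}t,\lambda x,\lambda y)$ coefficientwise, $S_x^2$ has rank at most $r+1$. The series $tS$ depends on $a$ and $t$ only through $at^2$, so this rank bound does not depend on the nonzero value of $a$. We may take $a=-2/m$.

By the Hamilton–Jacobi equation, $-S$ is now the expansion of the action of the solution of $\ddot z=-z^{m-1}$ that goes from $x$ to $y$ in time $t$. Its initial velocity is $v=S_x$. For $(x,y)$ near the origin the series converges at $t=1$, by the analytic implicit function theorem. So $v(x,y)^2$ has finite rank there.

Let $Y(x,v)$ be the position at time one. Differentiation in $x$ at fixed $y$ is the operator $\mathcal D=\partial_x-(Y_x/Y_v)\partial_v$. Finite rank gives a nontrivial linear relation among the functions $(\mathcal D^jv^2)(0,v)$, $j\ge1$, for small $v$.

Let $z_1$ be the solution with $z_1(0)=0$ and $\dot z_1(0)=1$. It is positive and concave until it returns to zero at a finite time $\lambda_0$. By scaling,

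$$Y(0,\lambda^{1+1/\kappa})=\lambda^{1/\kappa}z_1(\lambda),\qquad0<\lambda<\lambda_0.$$

The logarithm of the right side has negative second derivative and tends to $-\infty$ at both ends. So $Y_v(0,\cdot)$ has a first positive zero $v_*$, and this zero is simple. Also $Y_x(0,v_*)\ne0$, because the flow is a local diffeomorphism.

By induction, $\mathcal D^jv^2=g_j/Y_v^{2j-1}$ with $g_j$ analytic, where

$$g_1=-2vY_x,\qquad g_{j+1}=(2j-1)Y_xY_{vv}\,g_j\quad\text{on }\{Y_v=0\}.$$

Thus $(\mathcal D^jv^2)(0,\cdot)$ has a pole of exact order $2j-1$ at $v_*$. The linear relation continues analytically up to $v_*$, which is a contradiction.

*Step 3: $\mathcal M=\mathbb R$.* We now have $U'''=0$ throughout $\mathcal M$. By Girsanov's theorem, $p_t(x,y)=e^{\int_x^yZ}q_t(x,y)$, where $q_t$ is the Dirichlet kernel of $\frac12(\partial^2-U)$ on $\mathcal M$. Suppose there is a finite endpoint, which we may take to be a left endpoint at $0$. The Feynman–Kac formula gives

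$$\varepsilon q_{\varepsilon^2t}(\varepsilon x,\varepsilon y)\longrightarrow(2\pi t)^{-1/2}e^{-(x-y)^2/2t}\big(1-e^{-2xy/t}\big)$$

locally uniformly on $(0,\infty)^3$. The $t$-derivatives converge by interior estimates. Passing to the limit in the minors shows that $xy/(e^{2xy}-1)$ has finite rank. But for distinct $y$ these functions of $x$ decay at distinct exponential rates, so they are linearly independent.

Hence $\mathcal M=\mathbb R$. The function $\phi=\sqrt\rho$ satisfies $\phi'/\phi=Z$, and so is a positive $L^2$ solution of $\phi''=U\phi$. If $U$ were eventually below a negative constant at either end, solutions would oscillate. If $U$ were a nonnegative constant, no nonzero solution would lie in $L^2$. So $U$ has a positive quadratic coefficient, and $\phi$ is the Gaussian ground state of a harmonic oscillator. Then $Z$ is affine, contrary to hypothesis. ∎

### 4.2. Optimising over the dictionary

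The loss cannot be made arbitrarily small by searching over dictionaries of a given size.

**Corollary 4.2.** *Suppose that $s_t$ has rank greater than $N+2$ and that $I=\mathbb E s_t^2<\infty$. There is a $\delta>0$ such that*

$$\frac{(\mathbb E\,hs_t)^2}{\mathbb E\,h^2}\le I-\delta$$

*for every dictionary $\boldsymbol\psi$ of size $N$ and every nonzero square-integrable kernel $h$ of type $\boldsymbol\psi$. Expectations refer to one stationary transition.*

*Proof.* The difference between $I$ and the left side is $\min_c\mathbb E(s_t-ch)^2$. If this were not bounded away from zero, then $s_t$ would be an almost everywhere limit of kernels of rank at most $N+2$. Its minors of size $N+3$ would vanish almost everywhere, and so everywhere by continuity. ∎

For a martingale estimating function, the left side is the Godambe information for the speed. Under the usual regularity conditions it is the reciprocal of the asymptotic variance [7].

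## 5. Discussion and Conclusion

Reducing the data to EDMD matrices makes the cost of the parameter search independent of the sample size. Among ergodic elliptic diffusions of unknown speed, this reduction is free of asymptotic loss exactly for the transformed OU processes. For every other process the loss occurs when the matrices are formed, so no choice of norm, weighting or spectral truncation can undo it. Invariance of the dictionary under the generator does not prevent it.

We have not bounded the loss numerically, and the high-frequency theory [5, 6] indicates that it is often small. Three further points remain open. For non-reversible diffusions our proof uses all speeds, because analyticity in time is not available in general. Parameter-dependent dictionaries are treated only in one dimension. Finally, we do not know whether the exceptional set in Theorem 4.1 can be nonempty.
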